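\documentclass[10pt,final,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\smallskip\noindent{\em #1.} }{\hfill$\blacksquare$\par\smallskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}

\begin{document}

\title{A scaling proof of the \\ Finsler-Lyapunov theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Finsler-Lyapunov theorem of Forni and Sepulchre deduces incremental
stability, asymptotic stability, or exponential stability from the decay of a
function on the tangent bundle that is comparable to a power of a Finsler
structure. Stability refers to the induced distance on a forward invariant set
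connected by curves. The paper derives the three statements, under the original
hypotheses, from one Lipschitz estimate on the flow. The estimate follows by
normalizing a tangent vector at the final time. It needs no comparison theorem,
no $\mathcal{KL}$ function, and no dominated convergence. It also shows that
the hypothesis of the asymptotic statement already gives exponential stability.
\end{abstract}

\section{Introduction}

Lyapunov's method rests on a simple count: as long as a Lyapunov function stays
above a given level, it decreases at a definite speed. For a general system,
convergence requires this count at every level. For a linear system one level is
enough, because any nonzero solution can be scaled to that level. Contraction
analysis studies a nonlinear system through its linearization along solutions,
so the same economy should be available there.

The study of distances between solutions through infinitesimal displacements
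goes back to Lewis \cite{Lewis} and became a standard tool in control with the
work of Lohmiller and Slotine \cite{LS}. Forni and Sepulchre
\cite[Theorem~1]{FS} gave it the form of a Lyapunov theorem. Their condition is
$\dot V\le-\alpha(V)$, where $V$ is a function on the tangent bundle, comparable
to a power of a Finsler structure. The system is then incrementally stable,
asymptotically stable, or exponentially stable, according to whether $\alpha$ is
zero, of class $\calK$, or linear.

Short proofs are available for linear $\alpha$, in various settings
\cite{WD,KLS,Wu}. The asymptotic statement is the one that calls for additional
tools in \cite{FS}. There, the nonlinear differential inequality is turned into
a $\mathcal{KL}$ estimate, the estimate is integrated along an almost minimizing
curve, and a limit is taken under the integral.

The present paper removes those steps. We scale a displacement so that $V\ge1$
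at the \emph{final} time. Since $V$ does not increase, $V\ge 1$ at all earlier
times, and the nonlinear inequality reduces to $\dot V\le-\alpha(1)$.
Integrating a constant then gives a Lipschitz constant for the flow. The whole
theorem follows, at about the cost of its exponential case alone. The passage
from tangent vectors to distances is the classical one; our contribution is the
normalization that precedes it.

Sections \ref{sec:notation} and \ref{sec:defs} fix the setting. Section
\ref{sec:main} contains the theorem and its proof, which is compared with
earlier proofs in Section \ref{sec:literature}. Section \ref{sec:relax} draws
two further consequences of the argument.

\section{Notation and preliminaries}
\label{sec:notation}

Let $\calM$ be a smooth manifold. Points of the tangent bundle $T\calM$ are
written $v=(x,\delta x)$, and $rv:=(x,r\,\delta x)$ for $r\in\real$. The
differential of a map $\phi$ at $x$, applied to $\delta x$, is
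$D\phi(x)[\delta x]$. A function $\real_{\ge0}\to\real_{\ge0}$ is of
\emph{class $\calK$} if it is continuous, strictly increasing, and zero at zero.
It is of \emph{class $\calK_\infty$} if it is also unbounded.

We study the system
\begin{equation}
\label{eq:sys}
\dot x=f(t,x),\qquad (t,x)\in\real\times\calM,
\end{equation}
with $f$ of class $C^1$. Its maximal solution from $x$ at time $t_0$ is
$\psi_{t_0}(\cdot,x)$. The only result that we import is the basic theorem on
initial value problems \cite[Chapter~V, Theorem~3.1]{Hartman}: \emph{solutions
are unique, the domain of $\psi_{t_0}$ is open in $\real\times\calM$, and
$\psi_{t_0}$ is $C^1$ on it.} It passes from $\real^n$ to $\calM$ by covering a
compact arc of a solution with finitely many charts.

For fixed $t_0$, set $\phi_t:=\psi_{t_0}(t,\cdot)$ and define the
\emph{transport} of $v=(x,\delta x)$ by
\[
v_t=(x_t,\delta x_t):=\big(\phi_t(x),D\phi_t(x)[\delta x]\big).
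\]
Then $v_{t_0}=v$ and, since a differential is linear,
\begin{equation}
\label{eq:linear}
(rv)_t=r\,v_t .
\end{equation}
In a chart around any point $x_{t_1}$ of the solution, we have
$\phi_t(y)=\phi_{t_1}(y)+\int_{t_1}^t f(\tau,\phi_\tau(y))\,d\tau$ for $(t,y)$
near $(t_1,x)$. The integrand is $C^1$. Differentiating at $y=x$ in the
direction $\delta x$, and then in $t$, shows that $t\mapsto v_t$ is $C^1$ and
solves, in every chart, the \emph{variational system}
\begin{equation}
\label{eq:var}
\dot x=f(t,x),\qquad
\dot{\delta x}=\frac{\partial f(t,x)}{\partial x}\,\delta x .
\end{equation}

\section{Incremental stability and \\ Finsler-Lyapunov functions}
\label{sec:defs}

This section recalls the setting of \cite[Sections III and IV]{FS}. Throughout,
$\calC\subseteq\calM$ is \emph{forward invariant}: solutions that start in
$\calC$, at any time, exist and remain in $\calC$ at all later times. We also
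assume, as in \cite{FS}, that any two points of $\calC$ are joined by a curve in
$\calC$. Piecewise $C^1$ curves are sufficient. The set $\calC$ need not be
open, closed, or convex.

A \emph{Finsler structure} is a continuous function $F:T\calM\to\real_{\ge0}$
that is positive and $C^1$ for $\delta x\neq0$, and whose restriction to each
tangent space is a strictly convex, possibly asymmetric, norm. We write
$|v|:=F(v)$. In particular,
\begin{equation}
\label{eq:hom}
|rv|=r|v|\qquad\text{for } r\ge0 .
\end{equation}

\begin{definition}
\label{def:FLF}
A \emph{candidate Finsler-Lyapunov function} is a $C^1$ function
$V:T\calM\to\real_{\ge0}$ such that
\begin{equation}
\label{eq:bounds}
c_1|v|^p\le V(v)\le c_2|v|^p\qquad\forall v\in T\calM,
\end{equation}
for some Finsler structure and some constants $p\ge1$ and
$0<c_1\le c_2$.\footnote{The constants are declared nonnegative in \cite{FS},
but $c_1>0$ is intended. The proof there divides by $c_1$, and with $c_1=0$ the
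function $V=0$ would certify every system.}
\end{definition}

\begin{definition}
\label{def:distance}
The \emph{length} of a piecewise $C^1$ curve $\gamma:[0,1]\to\calC$ is
$\ell(\gamma):=\int_0^1F(\gamma(s),\dot\gamma(s))\,ds$. The \emph{Finsler
distance} $d(x_1,x_2)$ from $x_1\in\calC$ to $x_2\in\calC$ is the infimum of
$\ell(\gamma)$ over such curves with $\gamma(0)=x_1$ and $\gamma(1)=x_2$.
\end{definition}

This distance is finite and possibly asymmetric. It is the one for which the
theorem is proved in \cite{FS}, and all stability properties below refer to it.

\begin{definition}
\label{def:stability}
Write $\Delta(t):=d(\psi_{t_0}(t,x_1),\psi_{t_0}(t,x_2))$. On $\calC$, the
system \eqref{eq:sys} is
\begin{itemize}
\item \emph{incrementally stable} (IS) if $\Delta(t)\le\sigma(d(x_1,x_2))$ for
some $\sigma$ of class $\calK$;
\item \emph{incrementally asymptotically stable} (IAS) if, in addition,
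$\Delta(t)\to0$ as $t\to\infty$;
\item \emph{incrementally exponentially stable} (IES) if
$\Delta(t)\le Ke^{-\mu(t-t_0)}d(x_1,x_2)$ for some $K\ge1$ and $\mu>0$.
\end{itemize}
Each condition is required for all $x_1,x_2\in\calC$, $t_0\in\real$, and
$t\ge t_0$, with $\sigma$, $K$, and $\mu$ independent of them.
\end{definition}

\section{The Finsler-Lyapunov theorem \\ by scaling}
\label{sec:main}

The following statement is \cite[Theorem~1]{FS}, with an explicit estimate added
and with $f$ of class $C^1$ instead of $C^2$.

\begin{theorem}
\label{thm:main}
Let $f$ and $\calC$ be as in Sections \ref{sec:notation} and \ref{sec:defs}.
Suppose that a candidate Finsler-Lyapunov function $V$ satisfies, in
coordinates,
\begin{equation}
\label{eq:decay}
\frac{\partial V}{\partial x}f(t,x)
+\frac{\partial V}{\partial\delta x}\frac{\partial f(t,x)}{\partial x}\delta x
\le-\alpha(V(x,\delta x))
\end{equation}
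for all $t\in\real$, $x\in\calC$, and $\delta x\in T_x\calM$. Then, on $\calC$,
the system \eqref{eq:sys} is
\begin{itemize}
\item[(a)] IS if $\alpha=0$;
\item[(b)] IAS if $\alpha$ is of class $\calK$;
\item[(c)] IES if $\alpha(s)=\lambda s$ with $\lambda>0$.
\end{itemize}
More precisely, for all $x_1,x_2\in\calC$ and $t\ge t_0$,
\begin{equation}
\label{eq:lip}
\Delta(t)\le\Big(\frac{c_2}{c_1\,g(t-t_0)}\Big)^{1/p}d(x_1,x_2),
\end{equation}
where $g(\tau):=1+\alpha(1)\tau$ in cases (a) and (b), and
$g(\tau):=e^{\lambda\tau}$ in case (c).
\end{theorem}

If $V$ is homogeneous in $\delta x$, scaling the inequality \eqref{eq:decay}
reduces (b) to (c). Definition \ref{def:FLF} does not require homogeneity, and
the next example shows that this reduction is not available in general. The
proof therefore scales the solutions of \eqref{eq:var}, which is always
possible.

\begin{example}
\label{ex:nonhom}
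Take $\dot x=-x$ on $\real$ and
\[
V=r+\sin r+\log(1+r),\qquad r:=\delta x^2 .
\]
Then $r/2\le V\le3r$, so \eqref{eq:bounds} holds with $p=2$. The left-hand side
of \eqref{eq:decay} equals
\[
-2r\Big(1+\cos r+\frac1{1+r}\Big)\le-\frac{2r}{1+r}\le-\frac{2V}{3+V},
\]
so case (b) applies. When $r$ runs through the odd multiples of $\pi$, the
left-hand side stays above $-2$ while $V\to\infty$. Hence this $V$ does not
satisfy the hypothesis of (c) for any $\lambda>0$.
\end{example}

\begin{pf}[Proof of Theorem \ref{thm:main}]
Fix $t\ge t_0$ and let $L$ be the factor that multiplies $d(x_1,x_2)$ in
\eqref{eq:lip}.

\emph{(i) Tangent vectors: $|v_t|\le L|v|$ for every $v$ based in $\calC$.}

This is clear if $|v_t|=0$. Otherwise, by \eqref{eq:linear} and \eqref{eq:hom},
we may multiply $v$ by a positive number and assume that
\[
c_1|v_t|^p=1 .
\]
Let $w(\tau):=V(v_\tau)$. The solution $x_\tau$ stays in $\calC$, so
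\eqref{eq:var}, \eqref{eq:decay}, and the chain rule give
$\dot w\le-\alpha(w)\le0$. Moreover $w(t)\ge1$ by \eqref{eq:bounds}. Hence
$w\ge1$ on all of $[t_0,t]$. On this interval we therefore have
$\dot w\le-\alpha(1)$ in cases (a) and (b), and
$\frac{d}{d\tau}\log w\le-\lambda$ in case (c). Integrating, and using
$w(t)\ge1$, we get $w(t_0)\ge g(t-t_0)$. Thus
\[
c_2|v|^p\;\ge\;w(t_0)\;\ge\;g(t-t_0)\;=\;g(t-t_0)\,c_1|v_t|^p,
\]
which is the claim.

\emph{(ii) Distances.}

If $\gamma$ is a piecewise $C^1$ curve in $\calC$ from $x_1$ to $x_2$, then
$\phi_t\circ\gamma$ is a piecewise $C^1$ curve in $\calC$ from $\phi_t(x_1)$ to
$\phi_t(x_2)$. Its velocity is the transport of the velocity of $\gamma$. By
(i),
\[
\Delta(t)\le\ell(\phi_t\circ\gamma)\le L\,\ell(\gamma),
\]
and the infimum over $\gamma$ gives \eqref{eq:lip}.

Set $K:=(c_2/c_1)^{1/p}$. Since $g\ge1$, \eqref{eq:lip} gives IS in every case,
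with $\sigma(s)=Ks$. In case (b) we have $\alpha(1)>0$, so $g(\tau)\to\infty$
and IAS follows. In case (c), \eqref{eq:lip} is IES with $\mu=\lambda/p$.
\end{pf}

\begin{remark}
In cases (a) and (c), the constants are those obtained in \cite{FS}, without the
factor $1+\varepsilon$ that comes from the choice of a curve. For $V=F^p$ we
have $K=1$, so the nonexpansiveness noted in \cite[Remark~1]{FS} is read
directly from \eqref{eq:lip}.
\end{remark}

\begin{remark}
The proof of \eqref{eq:lip} uses only that $F$ is continuous, nonnegative, and
satisfies \eqref{eq:hom}. It is also enough that $V$ be continuous, and that it
be $C^1$ and satisfy \eqref{eq:decay} where $V>0$. Indeed, if $w$ had a last
zero $t_1$ in $[t_0,t]$, it would be nonincreasing on $(t_1,t]$, and continuity
would give $w(t_1)\ge w(t)\ge1$, a contradiction. The estimate thus covers
$V=F$, which is not differentiable at $\delta x=0$. It also covers the
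pseudo-distances induced by a degenerate $F$, as in horizontal contraction
\cite[Section~VIII]{FS}.
\end{remark}

\section{Revisiting earlier proofs}
\label{sec:literature}

\subsection{The original proof}

The proof in \cite{FS} is the only one we know that writes out all three cases
in the generality of the theorem. It begins by selecting a regular smooth curve
whose length is within a factor $1+\varepsilon$ of the distance. It then follows
$V$ along the resulting family of solutions and makes a separate integral
estimate in each case. Case (b) uses a comparison theorem
\cite[Theorem~6.1]{Hale}, a lemma that produces a $\mathcal{KL}$ bound
\cite[Lemma~6.1]{Sontag}, and dominated convergence. The last of these enters
because the $\mathcal{KL}$ bound is nonlinear in the initial displacement and
does not factor out of the length integral.

Step (i) gives a bound that is linear in the displacement, before any curve is
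chosen. Table \ref{tab:comparison} lists the resulting changes. None of the
three tools just named is reproved in another form: we never estimate how $V$
approaches zero, and we never evaluate $\alpha$ below the level $1$.

\begin{table}[htbp]
\caption{Ingredients of the two proofs}
\label{tab:comparison}
\centering
\begin{tabular}{ll}
\hline
Proof in \cite{FS} & Section \ref{sec:main}\\
\hline
$C^2$ flow & $C^1$ flow\\
regular smooth almost minimizing curve & any admissible curve\\
comparison theorem & integral of a constant\\
existence of a $\mathcal{KL}$ bound & scaling of one vector\\
dominated convergence & not needed\\
three length estimates & one\\
\hline
\end{tabular}
\end{table}

\subsection{Proofs for linear decay}

Step (ii) is the classical argument of contraction theory \cite{Lewis,LS}.
Versions of it appear in \cite{AR,Pham,RDS,SB}. Wu and Duan
\cite[Theorem~2]{WD} give a short coordinate-free proof of the Finsler-Lyapunov
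theorem through the complete lift of $f$, whose flow is the transport
$v\mapsto v_t$ used here. They work with a minimizing geodesic of a complete
Riemannian manifold and write out case (c), describing the other two cases as
similar. Koo, Lee, and Shim \cite[Section~3.3]{KLS} proceed from tangent vectors
to lengths to an infimum, as we do, for stochastic systems on $\real^n$ with
$V=F^p$ and linear decay. Wu \cite[Theorem~1]{Wu} treats stochastic systems with
Euclidean bounds on $V$, again with linear decay.

For case (c) taken alone, our argument is essentially the deterministic form of
these proofs, and the normalization is superfluous. Its purpose is to make the
same few lines prove case (b), including for functions such as the one of
Example \ref{ex:nonhom}.

\subsection{Classical Lyapunov theory}

Step (i) combines two classical ideas. The constant speed of decay above a level
appears in the standard proof of Lyapunov's theorem \cite[Theorem~4.1]{Khalil}.
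Scaling underlies the equivalence of uniform asymptotic and exponential
stability for linear time-varying systems \cite[Theorem~4.11]{Khalil}. The
iteration in Corollary \ref{cor:exp} below is taken from the proof of that
equivalence.

\section{Relaxations of the decay rate \\ and of the bounds}
\label{sec:relax}

The results of this section are not needed for Theorem \ref{thm:main}. The first
one strengthens its case (b).

\begin{corollary}
\label{cor:exp}
Under the hypotheses of Theorem \ref{thm:main} with $\alpha$ of class $\calK$,
the system \eqref{eq:sys} is IES on $\calC$. With
$T:=(2^pc_2/c_1-1)/\alpha(1)$,
\[
\Delta(t)\le2\,(c_2/c_1)^{1/p}\,2^{-(t-t_0)/T}\,d(x_1,x_2).
\]
\end{corollary}

\begin{pf}
By \eqref{eq:lip}, the flow multiplies distances in $\calC$ by at most $1/2$
over any time interval of length $T$, and by at most $(c_2/c_1)^{1/p}$ over any
shorter one. Split $[t_0,t]$ into $n=\lfloor(t-t_0)/T\rfloor$ intervals of
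length $T$ and a remainder, and use $2^{-n}\le2\cdot2^{-(t-t_0)/T}$.
\end{pf}

Since $V$ is never integrated along a curve, the powers in \eqref{eq:bounds} can
be replaced by the usual bounds of Lyapunov theory. Bounds of this kind occur in
the converse result \cite[Theorem~4]{WD}.

\begin{proposition}
\label{prop:bounds}
In Theorem \ref{thm:main}, replace the requirement \eqref{eq:bounds} on $V$ by
\[
\underline\alpha(|v|)\le V(v)\le\overline\alpha(|v|)\qquad\forall v\in T\calM,
\]
with $\underline\alpha$ of class $\calK$ and $\overline\alpha$ of class
$\calK_\infty$. Then, on $\calC$, the system \eqref{eq:sys} is IS if $\alpha=0$,
and IES if $\alpha$ is of class $\calK$.
\end{proposition}

\begin{pf}
Let $m:=\underline\alpha(1)>0$. In step (i), normalize $|v_t|=1$. Then $w\ge m$
on $[t_0,t]$, so that
$\overline\alpha(|v|)\ge w(t_0)\ge m+\alpha(m)(t-t_0)$. This means that
$|v_t|\le L(t-t_0)|v|$, where
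\[
L(\tau):=1\big/\overline\alpha^{-1}\big(m+\alpha(m)\tau\big)\le L(0).
\]
Step (ii) gives $\Delta(t)\le L(t-t_0)\,d(x_1,x_2)$, hence IS. If $\alpha$ is of
class $\calK$, then $L(T)\le1/2$ for some $T>0$, and the proof of Corollary
\ref{cor:exp} applies with $L(0)$ in place of $(c_2/c_1)^{1/p}$.
\end{pf}

For instance, $V=\delta x^2+\delta x^4$ on $T\real$ is not a candidate
Finsler-Lyapunov function \cite[Example~2]{FS}, but it is admissible in
Proposition \ref{prop:bounds}.

\section{Conclusions}

The three statements of the Finsler-Lyapunov theorem are consequences of one
Lipschitz estimate on the flow. Because displacements evolve linearly, it is
enough to prove the estimate for a displacement whose Lyapunov function never
falls below $1$ on the time interval considered, and there the decay condition
integrates directly. The same estimate shows that a class $\calK$ decay rate and
a linear one certify the same property, incremental exponential stability. The
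weaker hypothesis remains useful because it leaves more freedom in the choice of
$V$.

\end{document}
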